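# Local Search for Universal Facility Location with Facility Factor $1+\epsilon$ and Service Factor $O(\log(1/\epsilon))$

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandit, Garg, Khandekar and Kumar [1] showed that local search with two pivots solves the metric Universal Facility Location problem at a cost of at most $7+\epsilon$ times the optimal facility cost plus $7+\epsilon$ times the optimal service cost. Bansal, Garg and Gupta [2] later lowered both coefficients to $5+\epsilon$. We show that the first coefficient can be lowered to $1+\epsilon$ while the second is only $O(\log(1/\epsilon))$.

The two bounds can also be met separately. Take a metric instance with splittable demands, a feasible budget on the facility cost, and any fixed $\epsilon\in(0,1/2]$. Our deterministic polynomial-time algorithm spends at most $1+\epsilon$ times the budget, and its service cost is $O(\log(1/\epsilon))$ times the best attainable within the budget. No capacity is violated. The exponent of the running time depends on $\epsilon$. The result improves the trade-off between the two costs; it does not lower the worst-case ratio of $5+\epsilon$ for their sum.

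## 1 Problem Definitions

### 1.1 1-CFL

An instance of facility location with hard capacities (1-CFL) has a set $F$ of $m$ facilities, a set $C$ of clients, and a metric $c$ on $F\cup C$. Client $j$ has demand $d_j$, which may be split among facilities, and $D=\sum_j d_j$. Facility $i$ can be opened once, at cost $f_i$, and can then serve up to $u_i$ units. Serving one unit of $j$ at $i$ costs $c_{ij}$.

### 1.2 Universal Facility Location Problem

In Universal Facility Location (UniFL), installing capacity $u$ at facility $i$ costs $G_i(u)\in[0,\infty]$. Each $G_i$ is non-decreasing and left-continuous, and we normalize $G_i(0)=0$. A solution $S=(u,x)$ satisfies
$$\sum_i x_{ij}=d_j\quad(j\in C),\qquad \sum_j x_{ij}\le u_i\quad(i\in F),\qquad x\ge0 .$$
Its facility cost is $C_f(S)=\sum_iG_i(u_i)$, its service cost is $C_s(S)=\sum_{i,j}c_{ij}x_{ij}$, and $C(S)=C_f(S)+C_s(S)$. The problem 1-CFL is the case where $G_i$ equals $f_i$ on $(0,u_i]$ and is infinite beyond.

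Distances and demands are rational. We access $G_i$ through an oracle that, given $t$, returns $\max\{u\le D:G_i(u)\le t\}$ as a rational of polynomial size.

The approximation ratio for UniFL went from $7.88+\epsilon$ (Mahdian and Pál [3]) through $7+\epsilon$ [1], $6.702$ (Vygen [4]) and $5.83+\epsilon$ (Angel, Thang and Regnault [5]) to $5+\epsilon$ [2]. We know of no published algorithm, even for 1-CFL with arbitrary opening costs, whose facility factor is $1+\epsilon$ and whose service factor depends only on $\epsilon$.

Such algorithms are known for equal opening costs, where the budgeted problem is capacitated $k$-median. With $(1+\epsilon)k$ facilities, Li [6] obtains service factor $O(\epsilon^{-2}\log(1/\epsilon))$ but may open a facility twice. Dai and Li [7] obtain $O(\epsilon^{-5})$ with hard capacities, in time polynomial also in $1/\epsilon$.

We prove that facility factor $1+\epsilon$ and service factor $O(\log(1/\epsilon))$ are attainable for arbitrary functions $G_i$, in polynomial time for each fixed $\epsilon$ (Theorem 3.8). It follows that we can find $S$ with
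$$C(S)\le(1+\epsilon)\,C_f(S^*)+O(\log(1/\epsilon))\,C_s(S^*)$$
for every solution $S^*$ (Theorem 3.9). Instances with all distances zero show that the first coefficient cannot be less than $1$. We have not optimized constants.

## 2 Algorithm

The pivot operations of [1, 3] change the solution itself, and each one may lengthen the assignment. We instead search over relaxed solutions, in which capacities may be bought fractionally and the assignment is charged its true cost. The cost of eventually rounding the fractional purchases is recorded in a separate term, the *toll*. Rounding is done once, at the end. The search is thus non-oblivious in the sense of [8].

**Parameters.** Logarithms are to base 2. Let $\delta$ be the largest power of two with $\delta\le\epsilon/16$, so $\delta\le1/32$. Put
$$K=\delta^{-6},\qquad H=16K^2/\delta,\qquad L=128/\delta^2,\qquad N=(H+1)KL\log H,$$
$$q=N^N,\qquad \beta=512\sum_{n=1}^{2N}\frac1n .$$
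Since $N$ is polynomial in $1/\epsilon$, we have $\beta=O(\log(1/\epsilon))$.

**Levels.** Let $B_0$ be the budget. If $B_0=0$, we install all free capacity and compute a minimum cost assignment. Otherwise let $B=m+m/\delta$, and for $\ell=0,1,\dots,B$ let
$$U_i(\ell)=\max\{u\le D: G_i(u)\le\ell\,\delta B_0/m\}.$$
In the *level instance*, each facility chooses a level $\ell$, pays $\ell$, and receives capacity $U_i(\ell)$.

By rounding costs up, every solution of facility cost at most $B_0$ becomes a solution whose levels sum to at most $B$, with the same assignment. Conversely, levels that sum to $\gamma B$ have true cost at most $\gamma(1+\delta)B_0$. We work with the level instance until Theorem 3.8. Note that $m\le\delta B$.

The *class* of a positive integer is the largest power of two not exceeding it.

**Anchors and landmarks.** A *state* consists of a level $a_i$ for each facility, called its *anchor*, and a multiset $M$ of *landmarks*. A landmark is a facility together with a positive integer weight, and $w(M)$ is the total weight. We maintain that $(i,a_i)\in M$ whenever $a_i>0$.

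For a level $\ell\ge1$ of class $\phi$, let $R(i,\ell)$ be the least $r$ such that the landmarks of weight at least $\phi$ within distance $r$ of $i$ have total weight at least $K\phi$. If there is no such $r$, let $R(i,\ell)=\infty$. This radius is non-decreasing in $\ell$, and adding landmarks cannot increase it.

For $\ell\le\ell'$ define
$$\sigma_i(\ell,\ell')=\sigma_i(\ell',\ell)=\sum_{h=\ell+1}^{\ell'}\bigl(U_i(h)-U_i(h-1)\bigr)R(i,h),$$
where $0\cdot\infty=0$. This is a distance along the line of levels.

**Relaxed solutions.** A *relaxed solution* $Y=(p,x)$ for a state has two parts:

- for each facility $i$, a probability distribution $p_i$ on the levels $\ell$ with $\sigma_i(a_i,\ell)<\infty$;
- an assignment $x$ of all demand with $\sum_jx_{ij}\le\sum_\ell p_i(\ell)U_i(\ell)$ for every $i$.

Its service cost $C_s(Y)$ is that of $x$. Its facility cost and toll are
$$C_f(Y)=\sum_{i,\ell}p_i(\ell)\,\ell,\qquad T(Y)=\sum_{i,\ell}p_i(\ell)\,\sigma_i(a_i,\ell).$$
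For a multiplier $\lambda>0$, put
$$Q(Y)=C_s(Y)+T(Y)/\beta,\qquad \Psi_\lambda(Y)=C_f(Y)+\lambda Q(Y).$$

**The operation.** The search keeps a state, a relaxed solution $Y$ and a multiplier $\lambda$. It has one operation.

- `Multi_Pivot`$(P,b)$: Here $P$ is a set of at most $q$ facilities, and $b_i$ is a level for each $i\in P$. For each $i\in P$, set $a_i=b_i$ and, if $b_i>0$, add the landmark $(i,b_i)$. Replace $Y$ by a relaxed solution for the new state that minimizes $\Psi_\lambda$ subject to $Q\le32B$.

The operation is *admissible* if such a solution exists and $\Psi_\lambda$ drops by at least $1+\delta\sum_{i\in P}b_i$.

**The search.** We use one earlier result as a black box: metric UniFL has a deterministic polynomial-time algorithm with approximation ratio at most $8$ [3, 4].

Let $Z>0$ be a guess for the optimal service cost, and multiply all distances by $B/Z$.

1. Run the 8-approximation on the level instance. If the instance is infeasible or the cost found exceeds $16B$, give up. Otherwise let $Y$ be this solution and let the anchors be its levels. Set $M=\{(i,a_i):a_i>0\}$ and $\lambda=1$.
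2. While $C_f(Y)>(1+5\delta)B$, do the following. If $\lambda\le\delta/16$, give up. Otherwise perform an admissible operation if one exists, and halve $\lambda$ if none does.
3. Round $Y$ by Lemma 3.1.

**Efficient implementation.** For a fixed state, minimizing $\Psi_\lambda$ is a linear program of polynomial size. There are $(mB)^{O(q)}$ choices of $(P,b)$, and we try them all.

Initially $T(Y)=0$ and $\Psi_\lambda(Y)\le16B$. This value is nonnegative and never increases. Hence there are at most $16B$ operations, and they add landmarks of total weight at most $16B/\delta$. There are at most $\log(16/\delta)$ halvings. So the search takes polynomial time for fixed $\epsilon$, with an exponent of order $q=2^{\mathrm{poly}(1/\epsilon)}$. At all times,
$$\sum_ia_i\le w(M)\le32B/\delta\qquad\text{and}\qquad Q(Y)\le32B. \tag{1}$$

## 3 Analysis

Throughout, $Y=(p,x)$ is a relaxed solution for a state reached by the search. We first show that the toll pays for rounding.

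The clustering in the proof is the standard one of Shmoys, Tardos and Aardal [9]. The idea of letting a large group of facilities pay for the few fractional coordinates of an extreme point comes from work on capacitated $k$-median [6, 7].

**Lemma 3.1** *From $Y$ one can compute in polynomial time a solution $S$ of the level instance with*
$$C_f(S)\le(1+2\delta)C_f(Y)+\delta B,\qquad C_s(S)\le C_s(Y)+4T(Y).$$

*Proof.* **Reducing the supports.** Keep $x$ fixed, and minimize the facility cost over $p$ subject to the toll being at most $T(Y)$. With slack variables, this linear program has two rows for each facility and one row for the toll. A basis needs at least two columns belonging to each facility. So in a basic optimal solution, all but at most one of the $p_i$ are supported on at most two levels.

Suppose there is an exceptional facility $i$. Give it the lowest level $h$ whose capacity equals the largest capacity in its support. If no level in the support is below $h$, the cost does not rise. Otherwise $U_i(h)>U_i(h-1)$, and the support has levels on both sides of the step from $h-1$ to $h$. This step separates one of them from $a_i$, so $R(i,h)<\infty$. Therefore $w(M)\ge Kh/2$, and the cost rises by at most $2w(M)/K$.

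A facility supported on a single level keeps that level.

**Blocks.** Every remaining facility $i$ has two levels $\ell^-<\ell^+$. Let $\pi=p_i(\ell^+)\in(0,1)$. Put $h_0=\ell^+$ and $h_{n+1}=\max\{\ell^-,\lfloor\delta h_n\rfloor\}$, stopping at $\ell^-$. Each interval $(h_{n+1},h_n]$ is a *block* $e$ located at $i$. It has

- size $s_e=U_i(h_n)-U_i(h_{n+1})$;
- price $g_e=h_n-\ell^-$ and probability $\pi_e=\pi$;
- class $\phi_e$, the class of $h_{n+1}+1$, and radius $R_e=R(i,\phi_e)$.

Discard blocks of size zero. Since $h_{n+1}+1>\delta h_n$, we have $g_e<2\phi_e/\delta$. Each block has $h_n\le\delta^n\ell^+$, so summing over the blocks of $i$ gives
$$\ell^-+\sum_e\pi_eg_e\le(1+2\delta)\bigl((1-\pi)\ell^-+\pi\ell^+\bigr). \tag{2}$$

By the triangle inequality for $\sigma_i$, the toll of $i$ is at least $\pi(1-\pi)\sigma_i(\ell^-,\ell^+)$. Summing over the blocks of all facilities,
$$\sum_e\pi_e(1-\pi_e)s_eR_e\le T(Y). \tag{3}$$
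In particular, every $R_e$ is finite.

**Clusters.** For each class $\phi$, scan its blocks in order of non-decreasing radius. A block $e$ joins the cluster of an earlier center $e'$ of this class if their distance is at most $R_e+R_{e'}$. If there is no such center, $e$ becomes a center. The distance $c_e$ from $e$ to its center is at most $2R_e$.

Let $n_\phi$ be the number of centers of class $\phi$. The balls of radius $R_e$ around these centers share no landmark. In each ball, the sum of $\min(w,K\phi)$ over the landmarks of weight $w\ge\phi$ is at least $K\phi$.

For a fixed weight $w$, the sum of $\min(w,K\phi)$ over the classes $\phi\le w$ is at most $(2+\log K)w$. Hence
$$\sum_\phi n_\phi\,\phi\le(2+\log K)\,w(M)/K. \tag{4}$$

**Rounding a cluster.** In each cluster, find an extreme point $\xi$ minimizing $\sum_eg_e\xi_e$ subject to $0\le\xi_e\le1$ and
$$\sum_es_e\xi_e=\sum_es_e\pi_e,\qquad \sum_es_ec_e\bigl((1-\pi_e)\xi_e+\pi_e(1-\xi_e)\bigr)=\sum_e2s_ec_e\pi_e(1-\pi_e).$$
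The point $\xi_e=\pi_e$ is feasible, and an extreme point has at most two fractional coordinates. Select the blocks with $\xi_e>0$. In a cluster of class $\phi$, their total price is at most $\sum_e\pi_eg_e+4\phi/\delta$.

Give each facility the top level of its highest selected block, or $\ell^-$ if none is selected. This costs at most $\ell^-$ plus the prices of its selected blocks. By (1), (2) and (4), the total facility cost exceeds $(1+2\delta)C_f(Y)$ by at most
$$\frac{2w(M)}K+\frac{4(2+\log K)w(M)}{\delta K}\le128\bigl(3+6\log(1/\delta)\bigr)\delta^4B\le\delta B .$$

**Reassigning demand.** For a two-level facility $i$, sum over its blocks to define
$$\bar u_i=U_i(\ell^-)+\sum_es_e\pi_e,\qquad u_i'=U_i(\ell^-)+\sum_es_e\xi_e .$$
Its load $v_i$ is at most $\bar u_i$, and its new capacity is at least $u'_i$.

Let each block send the signed amount $s_e(\pi_e-\xi_e)$ to its center. These amounts cancel within each cluster, so the net outflow of $i$ is $\bar u_i-u_i'$. We have $|\xi_e-\pi_e|\le(1-\pi_e)\xi_e+\pi_e(1-\xi_e)$. With $c_e\le2R_e$ and (3), this shows that the flow costs at most $4T(Y)$.

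Shortcut the flow into direct shipments from facilities with $\bar u_i>u_i'$ to facilities with $\bar u_i<u_i'$. Scale the shipments leaving $i$ by $v_i/\bar u_i$, and move demand accordingly. Every new load is at most $u_i'$. By the triangle inequality, the service cost rises by at most $4T(Y)$. ∎

**The Exchange Graph.** Fix a solution $S^*$ of the level instance, with levels $\ell_i^*$ satisfying $\sum_i\ell_i^*\le B$ and with assignment $x^*$. Let $v_i$ and $u_i^*$ be the loads of $i$ under $x$ and $x^*$. Put $\rho_i=|v_i-u_i^*|$ and
$$F_e=\{i:v_i>u_i^*\},\qquad F_d=\{i:v_i<u_i^*\}.$$

As in [1, 3, 10], we view $x-x^*$ as a flow, with positive entries directed from facilities to clients. Decompose it into cycles and paths from $F_e$ to $F_d$. Let $y_{st}$ be the total flow on paths from $s$ to $t$. The pairs with $y_{st}>0$ are the *edges*. The edges at $i$ carry total flow $\rho_i$.

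To *apply* a path or cycle is to subtract its contribution to $x-x^*$ from $x$. Applying any collection of them gives an assignment that lies coordinatewise between $x$ and $x^*$. Unlike [1, 3, 10], we do not reroute $y$ into a forest, because we need the true change in service cost along each path.

**Lemma 3.2** $\sum_{s,t}y_{st}c_{st}\le C_s(Y)+C_s(S^*)$.

*Proof.* A path from $s$ to $t$ has length at least $c_{st}$. The whole flow has cost $\sum_{i,j}c_{ij}|x_{ij}-x_{ij}^*|\le C_s(Y)+C_s(S^*)$. ∎

We will split the facilities into parts of bounded size and consider one operation for each part. For equal opening costs, Friggstad and Wu [11] obtain bounded swaps by cutting the exchange forest. Our parts come from the metric instead.

The next lemma uses the random ball carving of Călinescu, Karloff and Rabani [12], applied at every scale as in [13]. The estimate for a single scale is theirs. What we need in addition is the bound on the size of a part.

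**Lemma 3.3** *Let $V$ be a finite set of points with radii $r_v\in(0,\infty]$. Suppose that for each $z\in V$, at most $N$ points $v\in V$ satisfy $c_{zv}\le r_v$. Then there is a random partition of $V$ into parts of size at most $N^N$ in which any two points $v,v'$ are separated with probability at most*
$$\frac{\beta}{16}\cdot\frac{c_{vv'}}{\min(r_v,r_{v'})}.$$

*Proof.* Let $\Delta$ be a power of two that is at least the diameter of $V$. The *scale* $\tau_v$ of $v$ is the largest power of two not exceeding $\min(r_v/8,\Delta)$.

For each power of two $\tau$ between $\min_v\tau_v$ and $\Delta$, label the points as follows. Call $v$ a *center* if $\tau_v\ge\tau$. Order the centers uniformly at random, and independently choose $\theta$ uniformly in $[\tau,2\tau]$. Each point of $V$ is labelled by the first center within distance $\theta$, or by $\emptyset$ if there is none.

Write $v\sim v'$ if their labels agree at every scale $\tau\ge\min(\tau_v,\tau_{v'})$. The parts are the connected components of $\sim$.

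**Separation.** Fix $v,v'$ and $\tau$. Every center has radius at least $8\tau$, so at most $2N$ centers lie within distance $2\tau$ of $\{v,v'\}$. List them by their distance to this pair.

The labels differ only if the first center to cover one of the two points covers exactly one. The $n$th listed center covers exactly one with probability at most $c_{vv'}/\tau$. Given such a $\theta$, each of the first $n$ listed centers covers a point of the pair. So the $n$th comes first with probability at most $1/n$.

The labels at scale $\tau$ therefore differ with probability at most $(\beta/512)c_{vv'}/\tau$. At scale $\Delta$ they never differ. If $\min(\tau_v,\tau_{v'})<\Delta$, then this minimum exceeds $\min(r_v,r_{v'})/16$. Summing the geometric series over the scales gives the stated bound.

**Size.** Order $V$ by non-decreasing scale, breaking ties arbitrarily. Any two later $\sim$-neighbours of a point are $\sim$-neighbours of each other. If $v$ has a later neighbour, let the last one be its *parent*. This defines a forest.

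We claim that neighbours $v\sim v'$, with $v$ earlier, lie in the same tree. The parent of $v$ is either $v'$ or a later neighbour of $v'$, so the claim follows by downward induction on the position of $v$. Thus the parts are the trees of the forest.

A point $v$ and its parent share a non-empty label at scale $\tau_v$. Their distance is therefore at most $4\tau_v\le r_v$. By the hypothesis, every point has fewer than $N$ children.

Let $v_0,v_1,\dots$ be the path from a point to its root. If $\tau_{v_n}=\tau_{v_{n+1}}$ and $v_{n+2}$ exists, then $v_n\sim v_{n+2}$, contrary to the choice of parent. So the scales strictly increase, except possibly at the last step. Hence, for $n\ge1$,
$$c_{v_0v_n}\le\sum_{n'<n}4\tau_{v_{n'}}\le8\tau_{v_{n-1}}\le r_{v_n}.$$
By the hypothesis at $v_0$, the path has at most $N$ points. Each tree thus has at most $N^N$ points. ∎

The landmarks supply the sparsity that Lemma 3.3 requires.

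**Lemma 3.4** *For any point $z$ and class $\phi$, fewer than $K$ facilities $s$ have an anchor of class $\phi$ and satisfy $c_{zs}<R(s,a_s)/2$.*

*Proof.* Among these facilities, let $s$ be farthest from $z$. All of them lie within distance $2c_{zs}<R(s,a_s)$ of $s$, and each carries a landmark of weight at least $\phi$. By the definition of $R(s,a_s)$, these landmarks have total weight less than $K\phi$. ∎

For a vector $b$ of target levels, define
$$R_i^b=\begin{cases}R(i,a_i)&\text{if }i\in F_e\text{ and }a_i>b_i,\\ R(i,b_i)&\text{if }i\in F_d\text{ and }a_i<b_i,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 3.5** *There are levels $b_i\ge\ell_i^*$ with $\sum_ib_i\le(1+\delta)B$, and a partition $\mathcal P$ of $F$ into parts of size at most $q$, such that*
$$\Gamma:=\sum_{\text{edges }(s,t)\text{ separated by }\mathcal P}y_{st}\min(R_s^b,R_t^b)\le\frac\beta4\bigl(C_s(Y)+C_s(S^*)\bigr).$$

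*Proof.* Write $R_i=R_i^{\ell^*}$. Give $s\in F_e$ the weight $w_s=a_s$, and $t\in F_d$ the weight $w_t=\ell_t^*$. Call an edge $(s,t)$ *short* if $c_{st}<\min(R_s,R_t)/4$.

Both ends of a short edge have positive radius and positive weight. Moreover $w_s<Kw_t$, since otherwise the landmark $(s,a_s)$ alone would give $R_t\le c_{st}$.

By Lemma 3.4, each $t\in F_d$ has fewer than $K$ short edges to facilities whose weight lies in any one class. So for every $W>0$,
$$\sum\{w_s:(s,t)\text{ is short and }w_s\le W\}\le4KW. \tag{5}$$

**Choosing $b$.** The *index* of a positive weight $w$ is $\lfloor\log_Hw\rfloor$. For a residue $g$ chosen below, we *retain* a facility $s\in F_e$ with $a_s>\ell_s^*$ if any of the following holds:

1. It has a short edge $(s,t)$ with $w_t\ge Hw_s$.
2. It has more than $H$ short edges.
3. The index of $w_s$ is congruent to $g$ or $g+1$ modulo $L$.

We have $\sum_tw_t\le B$. By (5) with $W=w_t/H$, the first rule retains weight at most $4KB/H$.

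For the second rule, charge $w_s/H$ to each short edge of $s$. By (5) with $W=Kw_t$, this rule retains weight at most $4K^2B/H$. The first two rules together thus retain at most $\delta B/2$.

By (1) and averaging, for some $g$ the third rule retains weight at most $(2/L)\cdot32B/\delta=\delta B/2$.

Set $b_s=a_s$ for retained facilities, and $b_i=\ell_i^*$ for all others. Then $b\ge\ell^*$ and $\sum_ib_i\le(1+\delta)B$. Also $R_s^b=0$ if $s$ is retained, and $R_i^b=R_i$ otherwise.

**Choosing $\mathcal P$.** Consider the graph formed by the short edges $(s,t)$ with $s$ not retained. Along each of its edges the weights differ by a factor less than $H$, so the indices differ by at most one. By the third rule, no edge joins an index congruent to $g$ to the next index. Hence a connected component $V$ spans at most $L$ consecutive indices, and so at most $L\log H$ classes.

Fix such a component. Put $r_s=R_s/4$ for $s\in V\cap F_e$. For $t\in V\cap F_d$, let $r_t$ be the largest $r_s$ among its neighbours in this graph.

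Suppose $z,v\in V$ and $c_{zv}\le r_v$. If $v\in F_e$, then $c_{zv}<R_v/2$. If $v\in F_d$, then the neighbour $s$ defining $r_v$ satisfies $c_{zs}\le r_s+c_{sv}<R_s/2$. By Lemma 3.4, at most $KL\log H$ facilities $s\in V\cap F_e$ have $c_{zs}<R_s/2$. By the second rule, each has at most $H$ neighbours. So there are at most $N$ choices of $v$, and Lemma 3.3 applies.

Partition every component by Lemma 3.3, and make each remaining facility a part by itself. We bound the contribution of each edge to $\Gamma$.

- An edge that is not short contributes at most $4y_{st}c_{st}$.
- An edge with $s$ retained contributes nothing.
- Any other edge lies in a component and has $\min(r_s,r_t)=R_s/4$. If $R_s=\infty$, it is separated with probability zero. Otherwise its expected contribution is at most $y_{st}R_s\cdot(\beta/16)\cdot4c_{st}/R_s=(\beta/4)y_{st}c_{st}$.

Since $\beta/4\ge4$, Lemma 3.2 gives the required bound in expectation. Some outcome therefore satisfies it. ∎

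We can now describe the operations used to compare $Y$ with $S^*$.

**Lemma 3.6** *Let $b$ and $\mathcal P$ be as in Lemma 3.5. For each $P\in\mathcal P$ there is a relaxed solution $Y^P$ for the state produced by* `Multi_Pivot`$(P,b)$*, such that*

(a) $\sum_P\bigl(C_f(Y^P)-C_f(Y)\bigr)=\sum_ib_i-C_f(Y)$;

(b) $\sum_P\bigl(Q(Y^P)-Q(Y)\bigr)\le\frac32C_s(S^*)-\frac12Q(Y)$;

(c) $Q(Y^P)\le\frac54\bigl(Q(Y)+C_s(S^*)\bigr)$ *for every $P$.*

*Proof.* **Assignments.** Give each edge to the part containing its endpoint of larger $R^b$, breaking ties arbitrarily. Give all cycles to one arbitrary part. Let $x^P$ result from $x$ by applying the cycles given to $P$ and the paths of the edges given to $P$. Every path and cycle is applied exactly once, so
$$\sum_P\bigl(C_s(Y^P)-C_s(Y)\bigr)=C_s(S^*)-C_s(Y),\qquad C_s(Y^P)\le C_s(Y)+C_s(S^*). \tag{6}$$

Let $P_i$ be the part containing $i$, and let $z_i^P$ be the fraction of the flow on the edges at $i$ that is given to $P$. If $\rho_i=0$, take $z_i^{P_i}=1$ and the other fractions zero. Put
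$$\alpha_i=1-z_i^{P_i}=\sum_{P\ne P_i}z_i^P .$$
The load of $i$ under $x^P$ is $(1-z_i^P)v_i+z_i^Pu_i^*$. By the way the edges were distributed,
$$\sum_i\alpha_i\rho_iR_i^b=\Gamma<\infty. \tag{7}$$

**Distributions.** Fix a facility $i$ and drop its subscript. Let $\hat p$ be the restriction of $p$ to the levels above $b$ if $i\in F_e$, and to the levels below $b$ if $i\in F_d$. If $\rho=0$, let $\hat p=0$. Let $\zeta$ be $\hat p$ multiplied by the largest factor in $[0,1]$ for which
$$\mu:=\sum_\ell\zeta(\ell)\,|U(\ell)-U(b)|\le\rho .$$
Thus $\mu=\rho$ or $\zeta=\hat p$.

Let $\mathbf 1_b$ be the unit mass at level $b$. Let $\eta=\bigl(\sum_\ell\zeta(\ell)\bigr)\mathbf 1_b-\zeta$, the change that moves the mass $\zeta$ to level $b$. Define
$$p^P=p+z^P\eta\quad(P\ne P_i),\qquad p^{P_i}=\mathbf 1_b-\alpha\eta .$$
These are probability distributions, and $\sum_P(p^P-p)=\mathbf 1_b-p$. This proves (a).

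**Capacities.** Let $\bar u=\sum_\ell p(\ell)U(\ell)$. We have $\bar u\ge v$ and $U(b)\ge u^*$, which settles the case $\rho=0$.

Suppose $i\in F_e$.

- For $P\ne P_i$, the expected capacity is $\bar u-z^P\mu\ge v-z^P\rho$, and the right side is the load.
- For $P_i$, the expected capacity is $U(b)+\alpha\mu$ and the load is $u^*+\alpha\rho$. This suffices if $\mu=\rho$. Otherwise $\zeta=\hat p$ and $\mu\ge\bar u-U(b)$. The capacity is then at least $(1-\alpha)U(b)+\alpha\bar u$, which is at least the load.

Suppose $i\in F_d$.

- For $P_i$, the expected capacity is $U(b)-\alpha\mu\ge u^*-\alpha\rho$, and the right side is the load.
- For $P\ne P_i$, the expected capacity is $\bar u+z^P\mu$ and the load is $v+z^P\rho$. This suffices if $\mu=\rho$. Otherwise $\zeta=\hat p$ and $\mu\ge U(b)-\bar u$. The capacity is then at least $(1-z^P)\bar u+z^PU(b)$, which is at least the load.

**Tolls.** New landmarks cannot raise a toll, so we compute upper bounds using the old ones. Let $T_i$ be the toll of $i$ in $Y$. Its anchor becomes $b$ in the operation for $P_i$, and stays $a$ in all the others.

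We claim that the changes in the toll of $i$ sum to at most $2\alpha\rho R^b-T_i$, and that each single change is at most $\alpha\rho R^b$.

If $\alpha=0$, the toll becomes zero for $P_i$ and is unchanged for the other parts. So assume $\alpha>0$. Then $R^b<\infty$ by (7).

For $\ell$ in the support of $\zeta$, let $\ell'$ be the median of $a,b,\ell$, and put $o(\ell)=\sigma(b,\ell')$. The median lies between any two of the three levels, so
$$\sigma(a,b)=\sigma(a,\ell')+o(\ell),\qquad\sigma(b,\ell)=\sigma(\ell',\ell)+o(\ell),\qquad\sigma(a,\ell)=\sigma(a,\ell')+\sigma(\ell',\ell). \tag{8}$$

If $a=b$, or if $a$ and $\ell$ are on opposite sides of $b$, then $o(\ell)=0$. Otherwise one of the first two cases in the definition of $R^b$ holds. Every step between $b$ and $\ell'$ then has radius at most $R^b$. In all cases $o(\ell)\le R^b|U(\ell)-U(b)|$. Thus all terms in (8) are finite, and
$$\sum_\ell\zeta(\ell)\,o(\ell)\le\rho R^b. \tag{9}$$

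The change in the toll of $i$ is
$$z^P\sum_\ell\zeta(\ell)\bigl(\sigma(a,b)-\sigma(a,\ell)\bigr)\quad\text{for }P\ne P_i,\qquad\alpha\sum_\ell\zeta(\ell)\sigma(b,\ell)-T_i\quad\text{for }P_i .$$
By (8), these changes sum to $2\alpha\sum_\ell\zeta(\ell)o(\ell)-T_i$. Also by (8), both $\sigma(a,b)$ and $\sigma(b,\ell)$ are at most $\sigma(a,\ell)+o(\ell)$. Since $\zeta\le p$, and $z^P\le\alpha$ for $P\neq P_i$, each change is at most $\alpha\sum_\ell\zeta(\ell)o(\ell)$. The claim now follows from (9).

Summing over the facilities and using (7),
$$\sum_P\bigl(T(Y^P)-T(Y)\bigr)\le2\Gamma-T(Y),\qquad T(Y^P)\le T(Y)+\Gamma. \tag{10}$$
In particular each toll is finite, so each $Y^P=(p^P,x^P)$ is a relaxed solution.

By (6), (10) and Lemma 3.5, the sum in (b) is at most
$$C_s(S^*)-C_s(Y)+\tfrac12\bigl(C_s(Y)+C_s(S^*)\bigr)-T(Y)/\beta\le\tfrac32C_s(S^*)-\tfrac12Q(Y).$$
Similarly $Q(Y^P)\le Q(Y)+C_s(S^*)+\frac14\bigl(C_s(Y)+C_s(S^*)\bigr)$, which gives (c). ∎

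**Lemma 3.7** *If $C_s(S^*)\le B$ in the scaled metric, the search does not give up.*

*Proof.* The total cost of $S^*$ is at most $2B$, so Step 1 succeeds. We show that the search maintains
$$\Psi_\lambda(Y)\le(1+4\delta)B+16\lambda B. \tag{11}$$
This holds initially, and admissible operations preserve it.

Inside the loop we have $C_f(Y)>(1+5\delta)B$, so (11) gives $\lambda Q(Y)<(16\lambda-\delta)B$. Hence $\lambda>\delta/16$, and the search does not give up. It also follows that $Q(Y)<16B$.

It remains to check (11) when $\lambda$ is halved. By Lemma 3.6(c), each $Y^P$ satisfies $Q(Y^P)\le\frac54\cdot17B<32B$. So $Y^P$ is feasible for the linear program of its operation. No operation is admissible, and therefore
$$0<\Psi_\lambda(Y^P)-\Psi_\lambda(Y)+1+\delta\sum_{i\in P}b_i\qquad\text{for every }P\in\mathcal P .$$
There are at most $m\le\delta B$ parts. Adding these inequalities and using Lemma 3.6(a) and (b), we obtain
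$$C_f(Y)+\frac\lambda2Q(Y)<(1+\delta)\sum_ib_i+\delta B+\frac32\lambda B\le(1+4\delta)B+3\cdot\frac\lambda2\,B .$$
This implies (11) for the multiplier $\lambda/2$. ∎

Lemmas 3.1 and 3.7 give the main result.

**Theorem 3.8** *For every fixed $\epsilon\in(0,1/2]$ there is a deterministic polynomial-time algorithm with the following guarantee. Its input is a metric UniFL instance as in Section 1.2 and a budget $B_0$ that some solution meets. It returns a solution $S$ such that, for every solution $S^*$ with $C_f(S^*)\le B_0$,*
$$C_f(S)\le(1+\epsilon)B_0\qquad\text{and}\qquad C_s(S)\le O(\log(1/\epsilon))\cdot C_s(S^*).$$
*The hidden constant is absolute.*

*Proof.* Form the level instance. Rescale it so that demands, capacities and distances are integers; these have polynomial length. For any choice of levels, a minimum cost assignment then has integer cost. Let $Z^*$ be the least service cost attainable with levels summing to at most $B$. By Section 2, $Z^*$ is at most the service cost of any original solution that meets the budget.

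Run the search with $Z=1/(256\beta)$, and with $Z=1,2,4,\dots$ up to the first value that is at least $D\max_{i,j}c_{ij}$. For each run that does not give up, recompute a minimum cost assignment for the levels obtained. Return the result of least service cost.

By Lemma 3.1, each completed run has levels summing to at most
$$(1+2\delta)(1+5\delta)B+\delta B\le(1+9\delta)B .$$
Their true cost is at most $(1+9\delta)(1+\delta)B_0\le(1+\epsilon)B_0$.

By Lemma 3.1 and (1), the service cost of a completed run is at most $4\beta Q(Y)\le128\beta B$ in its scaled metric. After undoing the factor $B/Z$, this is $128\beta Z$.

By Lemma 3.7, every run with $Z\ge Z^*$ is completed. If $Z^*\ge1$, some guess lies in $[Z^*,2Z^*]$ and gives service cost at most $256\beta Z^*$. If $Z^*=0$, the smallest guess gives an integer service cost of at most $1/2$, which must be zero. Since $\beta=O(\log(1/\epsilon))$, the theorem follows. ∎

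Trying several budgets gives a bound of the same form as the main theorem of [1].

**Theorem 3.9** *For every fixed $\epsilon\in(0,1/2]$ there is a deterministic polynomial-time algorithm that, given a feasible metric UniFL instance as in Section 1.2, returns a solution $S$ such that, for every solution $S^*$,*
$$C(S)\le(1+\epsilon)\,C_f(S^*)+O(\log(1/\epsilon))\,C_s(S^*).$$

*Proof.* Let $A$ be the cost of an 8-approximate solution. Run the algorithm of Theorem 3.8 with the budgets $n\epsilon A/8$ for $n=0,1,\dots,\lceil8/\epsilon\rceil$. On a budget that cannot be met, it still stops in polynomial time. Return the cheapest solution found, including the 8-approximate one.

If $C_f(S^*)>A$, there is nothing to prove. Otherwise, since $A/8\le C(S^*)$, some budget lies between $C_f(S^*)$ and $C_f(S^*)+\epsilon C(S^*)$. That run has total cost at most
$$(1+\epsilon)^2C_f(S^*)+O(\log(1/\epsilon))\,C_s(S^*).$$
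Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

Both theorems apply to 1-CFL with arbitrary opening costs and non-uniform hard capacities. When demands and capacities are integers, the final assignment can be taken integral, so clients of unit demand are not split. With unit opening costs and budget $k$, Theorem 3.8 opens at most $(1+\epsilon)k$ distinct facilities at service factor $O(\log(1/\epsilon))$. The factor in [7] is $O(\epsilon^{-5})$, although that algorithm is much faster.

Finally, the cheaper of the solutions from Theorem 3.9 and from [2] satisfies both guarantees. It is always a $(5+\epsilon)$-approximation. It is a $(1+O(\epsilon))$-approximation whenever service accounts for at most an $\epsilon/\log(1/\epsilon)$ fraction of the cost of some optimal solution.
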